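# Posterior Collapse under Stochastic Training: An Exact Law for Linear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimum of a linear latent variable model keeps a latent mode when an eigenvalue of the data exceeds a threshold. We determine which modes minibatch training keeps. For a stochastic proximal form of variational EM, with any step size, batch size and full-rank initialization, the $i$-th singular value of the decoder has exponential rate exactly $\min(\lambda_i,0)$. Here $\lambda_i$ is the $i$-th Lyapunov exponent of a product of minibatch matrices. We prove a corresponding infinite-time criterion for plain SGD on the linear VAE near the onset of collapse. Sampling noise can both destroy modes that the landscape keeps and sustain modes that it removes. At a $p$-fold degenerate threshold with Gaussian fourth moments, SGD keeps about $p/4$ modes, however small the learning rate.

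## 1 Introduction

A latent variable collapses when its approximate posterior becomes the prior. For linear encoders and decoders, Wang and Ziyin (2022) found when this happens at the global minimum. Mode $i$ collapses if and only if $\zeta_i^2\le\beta\eta_{\rm dec}^2$, where $\zeta_i$ is a singular value of the whitened input-target correlation, $\beta$ is the KL weight and $\eta_{\rm dec}^2$ is the decoder variance. They left open how the training dynamics changes this picture, and suggested that stochastic gradients favor collapse.

Two obstacles stand in the way. First, at a constant step size the surviving modes fluctuate forever, so partial collapse is not a question of stability at a fixed point. Second, collapse concerns $t\to\infty$, whereas diffusion approximations hold on bounded time intervals.

Our main result is that the nonlinear dynamics nevertheless obeys the law
$$\lim_{t\to\infty}\frac1t\log s_i(U_t)=\min(\lambda_i,0)\qquad\text{almost surely}.\tag{1}$$
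Here $s_i(U_t)$ is the $i$-th singular value of the decoder, and $\lambda_1\ge\lambda_2\ge\cdots$ are the Lyapunov exponents of the dynamics linearized at the origin. Our contributions are as follows:

- we prove (1) for a discrete minibatch algorithm, with no small parameter, for essentially any bounded data and for fixed or learned encoder covariance;
- we find the number of modes that plain SGD keeps near the onset of collapse, over infinite time;
- we compute the exponents in solvable cases, and show that reducing $\beta$ need not prevent partial collapse.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. All proofs are in Appendix A.

## 2 Related Works

*Causes of Posterior Collapse.* Global minima are known for linear VAEs (Lucas et al., 2019; Wang and Ziyin, 2022) and for their conditional and hierarchical versions (Dang et al., 2024). Li (2026) studies the local stability of partially collapsed states in nonlinear models. Ichikawa and Hukushima (2024) analyze SGD for linear VAEs through a deterministic high-dimensional limit.

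*Noise-Induced Collapse.* Ziyin et al. (2023a) show that the top Lyapunov exponent decides the stability of SGD linearized at a saddle where the noise vanishes. Chen et al. (2023) give conditions for local attraction in a diffusion model, and solve a linear network under assumptions that decouple its modes. Varre et al. (2024) prove rank deficiency for a label-noise diffusion. Galanti et al. (2022) bound the approximate rank in terms of batch size and weight decay. Our results are global, concern the discrete algorithms, and bound the rank from both sides.

*Products of Random Matrices.* The closest mathematical precedent is in filtering. The Kalman covariance of a noiseless system has asymptotic rank at most the number of nonnegative Lyapunov exponents (Gurumoorthy et al., 2017; Bocquet et al., 2017). Those proofs use a Riccati recursion, which our discrete dynamics does not satisfy. We instead adapt the average Lyapunov functions of population dynamics (Schreiber et al., 2011; Hening and Nguyen, 2018). We also borrow the view of EM as a subspace iteration (Roweis, 1998), the metastability method of Freidlin and Wentzell (1984), and the volume computation of Newman (1986) for isotropic products.

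## 3 Problem Setting

The model has input $x$, target $y\in\mathbb R^d$ and latent variable $z\in\mathbb R^k$, with $k\le d$. The encoder is $\mathcal N(W^\top x,\Sigma)$, the decoder is $\mathcal N(Uz,\eta_{\rm dec}^2I)$, and the prior is $\mathcal N(0,\eta_{\rm enc}^2I)$. The linear VAE is the case $y=x$.

Put $\tau=\beta\eta_{\rm dec}^2$, and replace $(y,U,W,\Sigma)$ by $(y/\sqrt\tau,\ \eta_{\rm enc}U/\sqrt\tau,\ W/\eta_{\rm enc},\ \Sigma/\eta_{\rm enc}^2)$. With the latent noise integrated out, the objective of Wang and Ziyin becomes $\beta L/2$ plus a constant, where
$$L=\hat{\mathbb E}|UW^\top x-y|^2+\hat{\mathbb E}|W^\top x|^2+{\rm Tr}(M\Sigma)-\log\det\Sigma,\qquad M=I+U^\top U.\tag{2}$$
Thus $\beta$ enters only through the scale of $y$. The average $\hat{\mathbb E}$ is over a minibatch of $B\ge1$ independent samples, redrawn at each step.

**Assumption 1.** The target $y$ is bounded, and $x\neq0$ almost surely. There is no subspace $0\ne F\ne\mathbb R^d$ such that $F\cup F^\perp$ contains the support of $y$.

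The last condition holds if $y$ has a density. It also holds for a finite training set whose targets span $\mathbb R^d$ and include no orthogonal pair.

We impose a variance floor $\Sigma\succeq\sigma^2I$ with $0<\sigma\le1$, and let $\Sigma$ range over either all such matrices (*full*) or the *diagonal* ones. When $\sigma=1$, the optimal $\Sigma$ is always $I$, which is the *fixed* case.

**Proximal training.** Fix $h>0$. At step $t$, first minimize the minibatch loss over $(W,\Sigma)$ at $U=U_t$. Then set
$$U_{t+1}=\arg\min_U\ L(U,W,\Sigma)+h^{-1}{\rm Tr}\big[(U-U_t)M_t^{-1}(U-U_t)^\top\big].\tag{3}$$
This is an implicit stochastic gradient step, in the metric given by the exact posterior covariance $M_t^{-1}$. As $h\to\infty$, it becomes the EM step on the minibatch. In the original units, $h$ is the learning rate times $\eta_{\rm enc}^2/\eta_{\rm dec}^2$, so it does not depend on $\beta$. Plain SGD is treated in Section 4.3.

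**Notation.** For the minibatch at step $t$, define
$$H_t=\hat{\mathbb E}[yx^\top]\,\hat{\mathbb E}[xx^\top]^{+}\,\hat{\mathbb E}[xy^\top],\qquad A_t=\frac{I+hH_t}{1+h},\qquad\Phi_t=A_{t-1}\cdots A_0 .$$
On the whole training set, $H$ has eigenvalues $\zeta_i^2/\tau$. Singular values are ordered as $s_1\ge s_2\ge\cdots$. The Lyapunov exponents are the almost sure limits $\lambda_i=\lim t^{-1}\log s_i(\Phi_t)$. We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

We write $\wedge^jA$ for the $j$-th exterior power, and define $G^{[j]}$ by $\wedge^j(I+hG)=I+hG^{[j]}+O(h^2)$. A set of matrices is *irreducible* if, for each $j$, their $j$-th exterior powers have no common invariant subspace other than zero and the whole space.

Mode $i$ *collapses* if its singular value tends to zero exponentially, almost surely. It *survives* if $\sup_t\mathbb E\,s_i^{-\theta}<\infty$ for some $\theta>0$. Survival implies $\mathbb P(s_i<\delta)\le C\delta^\theta$ at all times.

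## 4 Main Results

### 4.1 General Result

We first show that all the nonlinearity of (3) acts on the latent side of the decoder.

**Proposition 1.** *Proximal training has bounded iterates and satisfies $U_{t+1}=A_tU_tK(U_t,H_t)$, where $K$ is continuous and invertible, and*
$$K(U,H)^{-1}=\frac{I+h\,(M^{-1}U^\top HU+\Sigma M)}{1+h}.\tag{4}$$
*Here $\Sigma$ is the optimal covariance at $U$. If $Uc=0$, then $|K^{-1}c|\le|c|$. Equality holds if $\Sigma$ is fixed or full, or if $U=0$.*

The matrix $K$ depends on both the state and the minibatch, and it need not be a contraction. The next result shows that its effect on the small singular values is governed by its action on $\ker U$.

**Proposition 2.** *Let $H_t$ be i.i.d. with compact support $\mathcal H$. Suppose the maps $U\mapsto A(H)UK(U,H)$, $H\in\mathcal H$, preserve a compact set $\mathcal U\subset\mathbb R^{d\times k}$. Assume that $A$ and $K$ are continuous with invertible values, and that $A(\mathcal H)$ is irreducible. Fix $i\le k$ and $U_0\in\mathcal U$ of rank $k$.*

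*(a) Suppose $|K(U,H)^{-1}c|\le|c|$ whenever ${\rm rank}\,U<i$ and $Uc=0$. Then $\liminf t^{-1}\log s_i(U_t)\ge\min(\lambda_i,0)$ almost surely, and mode $i$ survives if $\lambda_i>0$.*

*(b) Suppose that equality holds in this hypothesis and that $\lambda_i<0$. Suppose also that, from every $U\in\mathcal U$, finite sequences in $\mathcal H$ can make $s_i$ arbitrarily small. Then $t^{-1}\log s_i(U_t)\to\lambda_i$ almost surely.*

*Proof sketch.* When $s_i$ is small, its singular vector is nearly in the kernel. Over a long block of steps, $\log s_i$ then drifts as it would under $\Phi_t$ alone, whatever the larger modes do. $\square$

### 4.2 The Collapse Law with and without Learnable $\Sigma$

**Theorem 1.** *Under Assumption 1, run proximal training with any $h>0$ and $B\ge1$, from any $U_0$ of rank $k$.*

*(a) If $\Sigma$ is fixed or full, then (1) holds for every $i\le k$. Mode $i$ survives if $\lambda_i>0$ and collapses if $\lambda_i<0$.*

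*(b) If $\Sigma$ is diagonal, then every mode with $\lambda_i>0$ survives, and (1) holds for $i=1$. In particular, collapse is complete if $\lambda_1<0$.*

In case (a), when no exponent is zero, exactly
$$\min\big(k,\ \#\{i:\lambda_i>0\}\big)$$
modes survive. This number does not depend on the initialization, the variance floor, or whether $\Sigma$ is learned. Along a collapsing latent direction, the encoder mean tends to zero and its variance tends to one, so the posterior does become the prior.

Case (a) also covers a diagonal $\Sigma$ if the latent basis is rotated after each step to make the columns of $U$ orthogonal. The optimal full covariance is diagonal in that basis.

For a deterministic $H$, the exponents are $\log\frac{1+h\zeta_i^2/\tau}{1+h}$, and their signs give the criterion of Wang and Ziyin. Sampling noise thus replaces eigenvalues by Lyapunov exponents. One consequence holds for all data.

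**Corollary 1.** *At most $B\log(1+h\,\mathbb E|y|^2/B)/\log(1+h)$ exponents are nonnegative.*

Since $\mathbb E|y|^2$ is proportional to $1/\beta$, the number of surviving modes in case (a) is $O(\log(1/\beta))$ as $\beta\to0$.

### 4.3 Plain SGD

We now train both layers by ordinary SGD. Take $y=x$, $\Sigma=I$ and $\beta=\eta_{\rm dec}=\eta_{\rm enc}=1$, so that the scale of the data is the control parameter. Stack $U$ and $W$ into $\Theta\in\mathbb R^{2d\times k}$. Each step is
$$\Theta\leftarrow\Theta-\tfrac h2\nabla_\Theta L,$$
followed by projection onto a Frobenius ball of any fixed radius, which rules out divergence. Modes now refer to $s_i(\Theta_t)$.

Let $x$ be bounded and have a density. Suppose that the largest eigenvalue of $Q=\mathbb E[xx^\top]$ is $1$, which is the threshold of complete collapse. Let $\mathcal E$ be its eigenspace and $p=\dim\mathcal E$. To resolve the transition, we train on the data $(I+hS/2)x$, where $S$ is any symmetric matrix on $\mathcal E$, extended by zero. The second moment on $\mathcal E$ is then $I+hS+O(h^2)$.

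Write $\hat Q=\hat{\mathbb E}[xx^\top]$. Let $N$ be a Brownian motion in the symmetric matrices on $\mathcal E$ with the same covariance as the compression $\hat Q_{\mathcal E}$. Let $\mu_1\ge\dots\ge\mu_p$ be the Lyapunov exponents of the linear Itô equation
$$d\Phi=\tfrac12(S\,ds+dN)\,\Phi,\qquad\Phi_0=I.\tag{5}$$
Put $\mu_i=-\infty$ for $i>p$.

**Theorem 2.** *There is $h_0>0$ such that the following holds for every $h<h_0$, every $\Theta_0$ of rank $k$ in the ball, and every $i\le k$. Mode $i$ survives if $\mu_i>0$ and collapses if $\mu_i<0$.*

The learning rate is fixed while $t\to\infty$. The diffusion (5) only supplies the numbers $\mu_i$.

*Proof sketch.* From any state, the parameters become small and their singular subspaces align with the critical directions, up to exponentially rare excursions. On blocks of order $h^{-2}$ steps, the dynamics then has approximately the factorized form of Proposition 2. The resulting drift estimates are uniform in the state, so they can be iterated. $\square$

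### 4.4 Implications

**The role of the origin.** Wang and Ziyin show that the Hessian at the origin decides whether the origin is a global minimum. Theorem 1 is a dynamical counterpart. The linearization at the origin decides the long-run rank, even when the iterates spend most of their time far from it.

**Other types of collapse.** With $\Sigma=I$, the loss (2) in whitened coordinates is that of a two-layer linear network with weight decay, so Theorem 1 also describes its rank collapse.

Dimensional collapse in self-supervised learning is modeled, for whitened features, by the loss $|UU^\top-H|^2$ with $H$ symmetric and possibly indefinite (Ziyin et al., 2023b). Consider the semi-implicit SGD step $U'=U+h(HU-U'U^\top U)$, with $h\sup\|H\|<1$. It has bounded iterates, $A=I+hH$ and $K=(I+hU^\top U)^{-1}$. This $K$ fixes $\ker U$. It is also a contraction, so $s_i(U_t)\le s_i(\Phi_t)\|U_0\|$, which verifies the last hypothesis of Proposition 2(b). Hence (1) holds here too, whenever the matrices $A$ are irreducible.

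## 5 Solvable Examples

*Isotropic data.* Here the global minimum keeps either all $k$ modes or none. Proximal training behaves differently.

**Corollary 2.** *In Theorem 1, let $B=1$ and let $y$ be rotation invariant. With $q=h(2+h|y|^2)$,*
$$\lambda_i=-\log(1+h)+\frac12\,\mathbb E\log\frac{1+q(y_1^2+\dots+y_i^2)}{1+q(y_1^2+\dots+y_{i-1}^2)}.$$
*Put $n_h=1/(2\log(1+h))$. Then $\lambda_i<0$ for all $i>n_h+2$, whatever $\beta$ and $d$ are. If $|y|^2=vd$ for a fixed $v>0$ and $d$ is large enough, then $\lambda_i>0$ for all $i<n_h+1$.*

For this algorithm, with $\Sigma$ fixed or full, no choice of $\beta$ keeps more than $n_h+2$ modes. Conversely, in high dimension about $n_h$ modes survive even for $v<1$, when the global minimum is completely collapsed.

*Plain SGD.* For $p=1$, Itô's formula gives $\mu_1=S/2-{\rm Var}(x_1^2)/(8B)$, where $x_1$ is the coordinate along $\mathcal E$. The degenerate case also has a closed form.

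**Corollary 3.** *Suppose the component of $x$ in $\mathcal E$ has the fourth moments of a standard Gaussian. For $r\le p$,*
$$\mu_1+\dots+\mu_r=\frac12\,\frac{\int{\rm Tr}(PS)\,e^{2B\,{\rm Tr}(PS)}dP}{\int e^{2B\,{\rm Tr}(PS)}dP}+\frac{r(p-2r-1)}{8B},$$
*where $dP$ is the uniform law on orthogonal projections of rank $r$ in $\mathcal E$. If $S=sI$, then $\mu_i=s/2+(p+1-4i)/(8B)$.*

The single threshold $\zeta^2=1$ therefore splits into the thresholds
$$\zeta^2=1+\frac{h\,(4i-p-1)}{4B}+o(h),\qquad i=1,\dots,p.$$
For $p\le2$, there is a window in which SGD converges almost surely to the origin although it is a strict saddle. For $p\ge4$, there is a window in which the origin is the unique global minimum and SGD does not collapse. At $\zeta^2=1$ with $p\not\equiv3\pmod4$, exactly $\min(k,\lfloor p/4\rfloor)$ modes survive for every small $h$. Their size is $O(\sqrt h)$.

## 6 Outlook

Several cases remain open. For diagonal $\Sigma$ in a fixed latent basis, we prove only the lower bound on the number of survivors and the criterion for complete collapse. For plain SGD, we treat small learning rates near the first threshold. At later thresholds, the fluctuations of the active modes must also be controlled. We do not decide survival when an exponent is zero, or bound the length of the transient. Finally, we integrate the latent noise exactly. Sampling it adds noise that does not vanish at the origin, and calls for an approximate notion of collapse.

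## A Proofs

### A.1 Proof of Proposition 1

Let $\tilde x$ be the input whitened on its span within the minibatch, and put $Z=\hat{\mathbb E}[y\tilde x^\top]$, so that $H=ZZ^\top$. Write $W^\top x=V^\top\tilde x$ on the minibatch. Up to a constant,
$$L=|UV^\top-Z|^2+|V|^2+{\rm Tr}(M\Sigma)-\log\det\Sigma .$$
The optimal $V$ is $Z^\top UM^{-1}$. The optimal diagonal $\Sigma$ has entries $\max(1/M_{jj},\sigma^2)$. By strict convexity and invariance under sign changes, the optimal full $\Sigma$ is diagonal in an eigenbasis of $M$. It therefore equals $\max(M^{-1},\sigma^2)$, taken on eigenvalues. In both cases $\Sigma$ is continuous in $U$, and $\sigma^2I\preceq\Sigma\preceq I$.

The first-order condition of (3) is
$$U'D=(I+hH)UM^{-1},\qquad D=M^{-1}+h(V^\top V+\Sigma)\succeq h\sigma^2I.\tag{6}$$
Thus $K^{-1}=DM/(1+h)$, which is (4). Since $\|UM^{-1}\|\le\frac12$, we have $\|U'\|\le(1+h\|H\|)/(2h\sigma^2)$. Also $0\preceq H\preceq\hat{\mathbb E}[yy^\top]$, so every large ball is invariant.

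If $Uc=0$, then $Mc=c$ and $K^{-1}c=(c+h\Sigma c)/(1+h)$, which has norm at most $|c|$. If $\Sigma$ is fixed or full, or if $U=0$, then $\Sigma c=c$. $\square$

### A.2 Proof of Proposition 2

**Lemma 1.** *Let $Y_m\to Y$ be matrices with $k$ columns and ${\rm rank}\,Y<i\le{\rm rank}\,Y_m$. Let $K_m\to K$, with $K$ invertible. If $|K^{-1}c|\le|c|$ on $\ker Y$, then $\liminf s_i(Y_mK_m)/s_i(Y_m)\ge1$. If equality holds on $\ker Y$, the ratio tends to $1$.*

*Proof.* The $i$-th singular value is the minimum, over subspaces of dimension $k-i+1$, of the norm of the restriction. Let $F_m$ attain this minimum for $Y_mK_m$. There is a unit vector $v_m\in K_mF_m$ such that
$$s_i(Y_m)\le|Y_mv_m|\le s_i(Y_mK_m)\,|K_m^{-1}v_m| .$$
The right side tends to zero, so all limit points of $v_m$ lie in $\ker Y$. Hence $\limsup|K_m^{-1}v_m|\le1$, which proves the first claim. For the second, apply the first to $Y_mK_m$ and $K_m^{-1}$. $\square$

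**Lemma 2.** *Let $A_t$ be i.i.d. invertible matrices with irreducible support and $\mathbb E\log^+\|A_0^{\pm1}\|<\infty$. Uniformly over $U$ of rank at least $i$,*
$$\frac1n\,\mathbb E\log\frac{s_i(\Phi_nU)}{s_i(U)}\longrightarrow\lambda_i .$$

*Proof.* The top exponent of $\wedge^jA_t$ is $\Lambda_j=\lambda_1+\dots+\lambda_j$. We use the following theorem of Furstenberg and Kifer (1983). If the support has no nontrivial invariant subspace, then every stationary law $\nu$ of the induced chain on directions satisfies $\int\mathbb E\log|(\wedge^jA_0)v|\,d\nu(v)=\Lambda_j$, where $|v|=1$.

Start this chain at an arbitrary unit vector $v_n$, and average its laws over $n$ steps. Every limit point of these averages is stationary. Therefore $n^{-1}\mathbb E\log|(\wedge^j\Phi_n)v|\to\Lambda_j$ uniformly over unit vectors $v$.

If $v$ is a top left singular vector of $\wedge^jU$, then
$$|(\wedge^j\Phi_n)v|\le\frac{\|\wedge^j(\Phi_nU)\|}{\|\wedge^jU\|}\le\|\wedge^j\Phi_n\| .$$
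So the expected logarithm of the middle term is $n\Lambda_j+o(n)$, uniformly in $U$. Since $\|\wedge^jU\|=s_1\cdots s_j$, subtracting the cases $j=i$ and $j=i-1$ finishes the proof. $\square$

**Lemma 3.** *Let $X_m$ be a real adapted process with bounded increments and deterministic $X_0$. Write $b_m$ for the conditional mean of $X_{m+1}-X_m$, and fix $\ell\in\mathbb R$.*

*(a) If $b_m\ge b$ whenever $X_m\le\ell$, then $\liminf X_m/m\ge\min(b,0)$ almost surely. If also $b>0$, then $\sup_m\mathbb Ee^{-\theta X_m}<\infty$ for some $\theta>0$.*

*(b) If $b_m\le b<0$ whenever $X_m\le\ell$, and $\inf_mX_m=-\infty$ almost surely, then $\limsup X_m/m\le b$ almost surely.*

*Proof.* The martingale part of $X$ is almost surely $o(m)$, uniformly up to time $m$. Summing the increments since the last visit above $\ell$, or since time zero, gives the first claim of (a). If $b>0$ and $\theta$ is small, Taylor expansion gives
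$$\mathbb Ee^{-\theta X_{m+1}}\le(1-\theta b/2)\,\mathbb Ee^{-\theta X_m}+C,$$
which proves the second.

In (b), for small $\theta$ the process $e^{\theta X_m}$ is a supermartingale while $X_m\le\ell$. After falling below $\ell-R$, the process therefore returns above $\ell$ with probability at most $e^{-\theta R}$. Since $R$ is arbitrary, it eventually stays at or below $\ell$ almost surely. Summing the increments proves (b). $\square$

We now prove the proposition. By compactness, $\log s_i(U_t)$ has bounded increments. We have $U_n=\Phi_nU_0K_0\cdots K_{n-1}$ and $\ker U_{t+1}=K_t^{-1}\ker U_t$. If ${\rm rank}\,U_0<i$, it follows that $(K_0\cdots K_{n-1})^{-1}$ does not increase norms on $\ker U_0=\ker(\Phi_nU_0)$. In case (b), it preserves them.

Fix $\varepsilon>0$, and choose $n$ so that the error in Lemma 2 is below $\varepsilon/2$. We claim that there is $\delta>0$ such that
$$\mathbb E\log\frac{s_i(U_n)}{s_i(U_0)}\ge n(\lambda_i-\varepsilon)\qquad\text{whenever }U_0\in\mathcal U,\ 0<s_i(U_0)\le\delta.\tag{7}$$
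Otherwise, there are counterexamples converging to a matrix of rank below $i$. For each fixed $H_0,\dots,H_{n-1}$, Lemma 1 shows that $\log[s_i(U_n)/s_i(\Phi_nU_0)]$ has nonnegative lower limit along this sequence. These variables are uniformly bounded, so Fatou's lemma and Lemma 2 give a contradiction. In case (b), the same argument gives the upper bound $n(\lambda_i+\varepsilon)$.

Applying Lemma 3(a) to $X_m=\log s_i(U_{mn})$, with $\varepsilon$ arbitrarily small, proves (a).

For (b), fix $\delta'>0$. Each $U\in\mathcal U$ has a finite sequence in $\mathcal H$ leading into $\{s_i<\delta'\}$. By continuity, all nearby sequences do so from all nearby states. A finite cover of $\mathcal U$ shows that this set is hit in bounded time with probability bounded below, uniformly in the starting state. It is therefore hit almost surely. Thus $\inf X_m=-\infty$, and Lemma 3(b) applies. $\square$

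### A.3 Proof of Theorem 1

We verify the remaining hypotheses of Proposition 2 on a large ball $\mathcal U$.

*Rank-one minibatches.* Let $X$ and $Y$ have the minibatch inputs and targets as rows. Then $H=Y^\top\Pi Y/B$, where $\Pi$ projects onto the column space of $X$. Suppose all samples are close to a point $(x,y)$ of the support with $x\ne0$. Then $Xx/|x|^2$ is close to the all-ones vector $\mathbf 1$, and $Y$ is close to $\mathbf 1y^\top$. Hence $H$ is close to $yy^\top$. Since $\mathcal H$ is closed, it contains $yy^\top$ for every $y$ in the support of the target.

*Irreducibility.* Because $yy^\top$ has rank at most one, $\wedge^j(I+hyy^\top)=I+h(yy^\top)^{[j]}$ exactly. A common invariant subspace is therefore invariant under the Lie algebra $\mathfrak g$ generated by the matrices $yy^\top$. It suffices to show that $\mathfrak g=\mathfrak{gl}(\mathbb R^d)$, which acts irreducibly on each exterior power.

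We have $\mathfrak{gl}(F)\subset\mathfrak g$ when $F$ is the line through a nonzero support point. Suppose this holds for some $0\ne F\ne\mathbb R^d$. By Assumption 1, some support point is $y=v+w$ with nonzero $v\in F$ and $w\in F^\perp$. The projection onto $F$ lies in $\mathfrak g$. Commutation with it has eigenvalues $1,-1,0$ on the three parts $vw^\top$, $wv^\top$, $vv^\top+ww^\top$ of $yy^\top$. Each part thus lies in $\mathfrak g$. Together with $\mathfrak{gl}(F)$, they generate $\mathfrak{gl}(F\oplus\mathbb Rw)$. Induction completes the argument.

*Making $s_i$ small for $i\ge2$.* Use the same $H=yy^\top$ at every step. Let $\mathcal L(U)=\min_{V,\Sigma}L$, which is bounded below. By (3),
$$\mathcal L(U_{t+1})+h^{-1}|(U_{t+1}-U_t)M_t^{-1/2}|^2\le\mathcal L(U_t).$$
Hence $U_{t+1}-U_t\to0$, and every limit point is a fixed point. By (6), a fixed point satisfies $U(V^\top V+\Sigma)=HUM^{-1}$, so its rank is at most one.

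*Making $s_1$ small when $\lambda_1<0$.* By the previous paragraph and continuity, it suffices to start from $U=uc^\top$ with $|c|=1$. Put $m=1+|u|^2$. For every choice of covariance, $M^{-1}\succeq I/m$ and $\Sigma\succeq I/m$, so $D\succeq(1+h)I/m$. Since $UM^{-1}=U/m$, equation (6) gives $U'=(Au)c'^\top$ with $|c'|\le1$. By induction, $\|U_t\|\le|\Phi_tu|$, which tends to zero almost surely.

Propositions 1 and 2 now give the theorem. When $\lambda_i\ge0$, the upper bound in (1) follows from the boundedness of $U_t$. $\square$

### A.4 Proof of Theorem 2

Constants $c,C>0$ do not depend on $h$ or $\Theta_0$, and $\mathbb E_t$ denotes conditioning on the past. Put $R=UW^\top$ and
$$G(\Theta,Q')=\begin{pmatrix}-I&(I-R)Q'\\Q'(I-R)^\top&-Q'\end{pmatrix}.$$
Before projection, the step is $\Theta_{t+1}=(I+hG_t)\Theta_t$, where $G_t$ is $G$ evaluated at $\Theta_t$ and $(I+hS/2)\hat Q_t(I+hS/2)$. Projection multiplies by a scalar $1-O(h)$. For small $h$, rank is thus preserved, and each $\log s_i(\Theta_t)$ has increments $O(h)$.

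The matrix $\bar G=G(0,Q)$ splits into blocks $\left(\begin{smallmatrix}-1&q\\q&-q\end{smallmatrix}\right)$, one for each eigenvalue $q\in(0,1]$ of $Q$. It is negative semidefinite, with kernel $\mathcal F=\{(v,v)/\sqrt2:v\in\mathcal E\}$. We identify $\mathcal F$ with $\mathcal E$. Let $Y$ be the component of $\Theta$ in $\mathcal F$, and let $\Theta^\perp$ be the remainder. Then
$$R=\tfrac12YY^\top+O(|\Theta||\Theta^\perp|).\tag{8}$$
Likewise, $\bar G^{[j]}$ is negative semidefinite with kernel $\wedge^j\mathcal F$.

**Step 1: size of the iterates.** On the ball, (8) gives
$$\langle\Theta,G(\Theta,Q)\Theta\rangle=\langle\Theta,\bar G\Theta\rangle-2{\rm Tr}(RQR^\top)\le-c(|\Theta^\perp|^2+|R|^2)\le-c'|\Theta|^4.\tag{9}$$
Put $a_t=|\Theta_t|^2$. Projection can only decrease $a_t$, so
$$\mathbb E_ta_{t+1}^2\le a_t^2(1-cha_t+Ch^2)\le(1-h^2)a_t^2+Ch^4 .$$
Hence $\mathbb Ea_t^2\le Ch^2$ for all $t\ge t_0(h)$, uniformly in $\Theta_0$.

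**Step 2: modes with $i>p$.** Here $\bar G^{[i]}\preceq-cI$. The increment of $\log|\wedge^i\Theta_t|$ has conditional mean at most $-ch+Cha_t+Ch^2$. By Step 1, its expectation is at most $-ch/2$ after time $t_0$. Over a sufficiently long fixed block, the expected change is therefore at most $-1$ from every state. The martingale law of large numbers gives exponential decay. Since $s_i^i\le|\wedge^i\Theta|$, mode $i$ collapses.

From now on, $i\le p$.

**Step 3: alignment.** Fix $j\le i$. Put $\xi=\wedge^j\Theta$, let $\Pi$ be the projection onto $\wedge^j\mathcal F$, and put $\alpha=|\xi-\Pi\xi|/|\xi|$. We claim that for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for small $h$,
$$\mathbb P(|\Theta_t|>\varepsilon\text{ or }\alpha_t>\varepsilon)\le e^{-c_\varepsilon/h}\qquad\text{for }t\ge t_0(h,\varepsilon),\tag{10}$$
uniformly in $\Theta_0$.

Regard $(\Theta,\xi/|\xi|)$ as a chain on the product of the ball and a unit sphere. Its mean flow is $\dot\Theta=G(\Theta,Q)\Theta$, $\dot\xi=G(\Theta,Q)^{[j]}\xi$. Over $O(1/h)$ steps, the chain follows this flow to any fixed accuracy, except with probability exponentially small in $1/h$. This follows from the Azuma and Gronwall inequalities applied to the squared distance. The flow stays in the ball by (9), so projection cannot increase that distance.

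*Staying aligned.* Along the flow, $\frac{d}{ds}\alpha^2\le-c\alpha^2(1-\alpha^2)+C|\Theta|^2$. Take $\varepsilon<1$ and then $\rho\le\varepsilon$ small. Together with (9), this shows that the flow points strictly into $\mathcal N=\{|\Theta|\le\rho,\ \alpha\le\varepsilon\}$. For some $\kappa>0$, a chain started in $\mathcal N$ is therefore in $\mathcal N$ after $\lceil1/h\rceil$ steps with probability at least $1-e^{-\kappa/h}$.

*Becoming aligned.* Since $x$ has a density, the support of $\hat Q$ affinely spans the symmetric matrices. Choose finitely many events for a minibatch, each of probability at least $\pi_0>0$, such that the conditional means $Q_a$ of $\hat Q$ still affinely span.

The linear span of the matrices $G(0,Q_a)$ contains $E_{11}\otimes I$ and $(E_{12}+E_{21}-E_{22})\otimes Q'$ for every symmetric $Q'$, where $E_{ab}$ are the $2\times2$ matrix units. Commutation with the first separates the three terms of the second. Next,
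$$[E_{12}\otimes Q',E_{22}\otimes Q'']=E_{12}\otimes Q'Q'',$$
and products of two symmetric matrices span all matrices. The same applies to $E_{21}$. The generated Lie algebra thus contains both off-diagonal blocks, and hence $\mathfrak{sl}(2d)$. So the operators $\Gamma_a=G(0,Q_a)^{[j]}$ have no common nontrivial invariant subspace.

A *schedule* conditions the minibatches on event $a_1$ for $u_1/h$ steps, then on event $a_2$ for $u_2/h$ steps, and so on. Fix $\eta>0$ with $\pi_0^\eta\ge e^{-\kappa/4}$, and allow only schedules with $\sum u_l\le\eta$. Conditioning replaces $Q$ by $Q_a$ in the mean flow. At $\Theta=0$, this flow sends $\xi$ to $e^{u_l\Gamma_{a_l}}\cdots e^{u_1\Gamma_{a_1}}\xi$.

Suppose $\Pi$ annihilated all these images. Differentiating at $u=0$ would give $\Pi\Gamma_{a_l}\cdots\Gamma_{a_1}\xi=0$ for every word. The columns of $\xi$ would then generate a nonzero invariant subspace of $\ker\Pi$, which is impossible because $\Pi\ne0$. By compactness of the sphere, finitely many schedules suffice to bring $|\Pi\xi|/|\xi|$ above a fixed positive constant. The unconditioned flow then brings $\alpha$ below $\varepsilon/4$ in a fixed time.

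By continuity, the same schedules lead to $\{|\Theta|\le\rho/2,\ \alpha\le\varepsilon/2\}$ from all states with $|\Theta|$ sufficiently small. By (9), the unconditioned flow reaches such states in a fixed time. Hence there is an integer $T_0$ such that, from any state, the chain is in $\mathcal N$ after $T_0\lceil1/h\rceil$ steps with probability at least $e^{-\kappa/(2h)}$.

Let $f_m$ be the probability of being outside $\mathcal N$ after $m$ such periods. We have shown that
$$f_{m+1}\le(1-e^{-\kappa/(2h)})f_m+T_0e^{-\kappa/h}.$$
Thus $f_m\le2T_0e^{-\kappa/(2h)}$ for large $m$. The bound is uniform in the initial state, so shifting the initial time gives (10).

**Step 4: one diffusive block.** Choose $\varepsilon_h\to0$ slowly. Call a time *good* if $|\Theta_t|\le\varepsilon_h$ and $\alpha_t\le\varepsilon_h$ for every $j\le i$. By (10), after enlarging $t_0(h)$, each $t\ge t_0$ is good with probability at least $1-h^6$.

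Fix an integer $T$. Take a block of $n=\lfloor T/h^2\rfloor$ steps after $t_0$, and relabel its first time as $0$. Put $\Delta_j=\log(|\xi_n|/|\xi_0|)$. The block contains a bad time with probability $O(h^4)$, while always $\Delta_j=O(1/h)$. That event is negligible in $L^2$, so we stop at the first bad time. Projection is inactive at good times.

Let $g_t$ be the compression of $G_t$ to $\mathcal F$, and put $\bar Y_t=Y_t/\sqrt h$. By (8),
$$\mathbb E_tg_t=\tfrac h2(S-\bar Y_t\bar Y_t^\top)+O\big(h^2+(h+\varepsilon_h)a_t\big),\qquad g_t-\mathbb E_tg_t=\tfrac12\big((\hat Q_t)_{\mathcal E}-I\big)+O(h+a_t).\tag{11}$$
Compression commutes with exterior powers, and $\Pi\bar G^{[j]}=0$. Therefore $\omega_t=\Pi\xi_t=\wedge^jY_t$ satisfies
$$\omega_{t+1}=\wedge^j(I+hg_t)\,\omega_t+e_t,\qquad|e_t|\le C\varepsilon_hh|\omega_t|,\qquad|\mathbb E_te_t|\le C\varepsilon_h(h^2+ha_t)|\omega_t|.\tag{12}$$
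The increments of $\log|\omega_t|$ are thus $O(h)$, with conditional mean $O(h^2+ha_t)$. By Step 1, $\Delta_j$ is bounded in $L^2$ as $h\to0$, and $\mathbb E|\bar Y_0|^4\le C$.

Let $\Psi_t=(I+hg_{t-1})\cdots(I+hg_0)$. Take any sequence of blocks and initializations with $h\to0$, along which $(\bar Y_0,\omega_0/|\omega_0|)$ converges in law. We apply the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1). It gives convergence in law on bounded time intervals when the jumps vanish and the conditional drift and covariance converge locally uniformly to those of a well-posed stochastic equation. By (11), and (12) with $j=1$, the pair $(\Psi_t,\bar Y_t)$ at $t=\lfloor s/h^2\rfloor$ converges to the solution of
$$d\Psi=\tfrac12\big((S-JJ^\top)\,ds+dN\big)\Psi,\qquad\Psi_0=I,\qquad J_s=\Psi_sJ_0,\tag{13}$$
where $N$ is independent of the initial data. This equation is locally Lipschitz. It does not explode because, with $\Phi$ from (5),
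$$J_s=\Phi_sJ_0K_s,\qquad\dot K=-\tfrac12KJ^\top J,\qquad K_0=I,\tag{14}$$
and $KK^\top$ is nonincreasing. In particular,
$$\|K_T\|\le1,\qquad\log\|K_T^{-1}\|\le\tfrac12|J_0|^2\int_0^T\|\Phi_s\|^2ds.\tag{15}$$

Up to the time when $|\bar Y_t|$ exceeds any fixed constant, (12) and Gronwall's inequality bound the second moment of $|\omega_t-(\wedge^j\Psi_t)\omega_0|/|\omega_0|$ by $O(\varepsilon_h^2)$. The matrices $\Psi_n^{\pm1}$ are tight. Therefore $\Delta_j$ has the same limit in law as $\log(|\wedge^jJ_T|/|\wedge^jJ_0|)$, where $J$ solves (13) from $J_0=\bar Y_0$. By (15), the latter variables are also bounded in $L^2$, so the two expectations differ by $o(1)$.

Define
$$\gamma_T(J_0)=\mathbb E\log\frac{s_i(J_T)}{s_i(J_0)},$$
and interpret $\gamma_T(\bar Y_0)$ as zero if time $0$ is bad. For any matrix $X$ with $k$ columns, $\log(|\wedge^iX|/|\wedge^{i-1}X|)$ differs from $\log s_i(X)$ by at most a constant depending on $k$. Subtracting the cases $j=i$ and $j=i-1$ gives
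$$\Big|\,\mathbb E\log\frac{s_i(\Theta_n)}{s_i(\Theta_0)}-\mathbb E\gamma_T(\bar Y_0)\Big|\le C_k\tag{16}$$
for $h$ small depending on $T$. The bound is uniform over blocks and initializations, and $C_k$ depends only on $k$.

**Step 5: conclusion.** The support of a diffusion contains the solutions of its controlled Stratonovich equation (Stroock and Varadhan, 1972). The Stratonovich drift of (5) is symmetric, and $N$ is nondegenerate on the symmetric matrices. So the support of $\Phi_1$ contains every positive definite matrix, and Lemma 2 applies.

Suppose $\mu_i<0$. By (15) and Lemma 2, $\gamma_T\le T\mu_i+o(T)$ uniformly. Choose $T$ large and then $h$ small. By (16), every block after $t_0$ changes $\log s_i$ by at most $-1$ in expectation. The first $t_0$ steps change it by at most $Cht_0$. Following them by enough blocks gives a fixed number of steps over which the drift is at most $-1$, from every state. As in Step 2, mode $i$ collapses.

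Suppose $\mu_i>0$. Choose $T$ so that $\mathbb E\log[s_i(\Phi_TJ_0)/s_i(J_0)]\ge C_k+3$ for all $J_0$ of rank at least $i$. If $J_0c=0$, then $J_sc=0$ by (13), and $K_Tc=c$ by (14). The proof of (7) therefore applies, with (15) justifying Fatou's lemma. For each $r>0$, it gives $\delta>0$ such that
$$\gamma_T(J_0)\ge C_k+2\qquad\text{if }|J_0|\le r,\ 0<s_i(J_0)\le\delta .$$
Also $|\gamma_T(J_0)|\le C_T(1+|J_0|^2)$ and $\mathbb E|\bar Y_0|^4\le C$. Take $r$ large and then $h$ small. By (16), every block after $t_0$ on which surely $s_i(\Theta_t)\le\delta\sqrt h$ has expected gain at least $1/2$ in $\log s_i$.

Fix such an $h$. Let $n'$ consist of $t_0$ steps followed by more than $2(Cht_0+1)$ blocks. If initially $s_i\le\delta\sqrt h\,e^{-Chn'}$, then $s_i\le\delta\sqrt h$ throughout these $n'$ steps, and the expected gain in $\log s_i$ is at least $1$. Lemma 3(a) shows that mode $i$ survives. $\square$

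### A.5 Proofs of the Corollaries

*Corollary 1.* Since $I+hH\succeq I$, all the numbers $\lambda_i+\log(1+h)$ are nonnegative. Their sum is $\mathbb E\log\det(I+hH)$. We have ${\rm rank}\,H\le B$ and $\mathbb E\,{\rm Tr}H\le\mathbb E|y|^2$, so concavity bounds the sum by $B\log(1+h\mathbb E|y|^2/B)$. Each nonnegative $\lambda_i$ contributes at least $\log(1+h)$. $\square$

*Corollary 2.* Here $H=yy^\top$ and $(I+hH)^2=I+qyy^\top$. So $I+hH$ multiplies volume on an $i$-plane with projection $P$ by $(1+q|Py|^2)^{1/2}$. The law of this factor does not depend on the plane. The proof of Lemma 2 then gives $\lambda_1+\dots+\lambda_i$, and the formula follows.

For $i\ge2$, the ratio in the formula lies between $1$ and $(y_1^2+\dots+y_i^2)/(y_1^2+\dots+y_{i-1}^2)$. The expected logarithm of this upper bound is $\psi(\frac i2)-\psi(\frac{i-1}2)$, where $\psi$ is the digamma function. By concavity of $\psi$ and $\psi(u+1)-\psi(u)=1/u$, it is at least $1/(i-1)$, and at most $1/(i-2)$ for $i\ge3$. The second bound gives $\lambda_i<0$ for $i>n_h+2$.

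If $|y|^2=vd$, write $y=\sqrt{vd}\,g/|g|$ with $g$ standard Gaussian. As $d\to\infty$, we have $qvd/|g|^2\to\infty$. By dominated convergence, the expected logarithm of the ratio tends to the digamma difference for $i\ge2$. By Fatou's lemma, $\lambda_1\to\infty$. This proves the last claim. $\square$

*Corollary 3.* The increments of $N$ are rotation invariant, with variance $ds/B$ off the diagonal and $2\,ds/B$ on it. Write $dX=\frac12(S\,ds+dN)$ in blocks adapted to the current $r$-plane, whose projection is $P$. The next plane is the graph of $dX_{21}(I+dX_{11})^{-1}$. This equals $dX_{21}$ to Itô order, because the two blocks are independent.

Graph coordinates agree with normal coordinates on the Grassmannian to second order, and $\nabla{\rm Tr}(PS)=2S_{21}$. The generator of $P$ is therefore
$$\frac1{8B}\Big(\Delta+\nabla\big(2B\,{\rm Tr}(PS)\big)\cdot\nabla\Big),$$
whose stationary density is proportional to $e^{2B\,{\rm Tr}(PS)}$.

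The logarithm of the volume changes by ${\rm Tr}\,dX_{11}-\frac12{\rm Tr}(dX_{11}^2)+\frac12|dX_{21}|^2$. Its drift is
$$\tfrac12{\rm Tr}(PS)+\frac{r(p-r)-r(r+1)}{8B}.$$
By the Furstenberg–Kifer theorem stated in the proof of Lemma 2, the stationary mean of this drift is $\mu_1+\dots+\mu_r$. For $S=sI$, we have ${\rm Tr}(PS)=rs$, and taking differences in $r$ gives the last formula. $\square$
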